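# A short proof of the closed form efficient frontier for uncorrelated, bounded assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best and Hlouskova (2000) solved in closed form the mean-variance portfolio selection problem for uncorrelated assets with a budget constraint and lower bounds. Their theorem assumes positive variances, strictly increasing expected returns, nonincreasing products of bound and variance, and a budget above an explicit threshold. This paper gives a short, self-contained proof under the same assumptions. One substitution in the budget equation shows that three affine functions of the risk parameter meet at each breakpoint. The order of the breakpoints, the feasibility of the holdings and the signs of the multipliers are all read off from this. The companion theorems for upper bounds and for a risk free asset follow, each under its original assumptions.

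**Key words:** Mean-variance portfolio selection, efficient frontier, parametric quadratic programming, bound constraints.

## 1 Introduction

Markowitz (1956) showed how parametric quadratic programming traces the Mean-Variance (M-V) efficient frontier under linear constraints. With expected returns $\mu$, covariance matrix $\Sigma$ and holdings $x$, the problem can be written

$$\min\{-t\mu'x+\tfrac12x'\Sigma x \mid l'x=d,\ Ax\le b\},\tag{1.1}$$

where a prime denotes transposition, $l$ is the vector of ones, $d$ is the budget and $t\ge0$ measures risk tolerance. For positive definite $\Sigma$ the solution is piecewise linear in $t$, but in general its breakpoints must be found by an algorithm such as that of Best (1996).

Best and Hlouskova (2000) found all of them explicitly when $\Sigma$ is diagonal, the inequalities are lower bounds, and Assumptions 2.1 and 2.2 below hold. Their proof rests on three lemmas and an auxiliary equality constrained problem. It then orders the breakpoints by a chain of estimates on fractions, obtains feasibility from a sign-change index and a ratio test, and treats the multipliers by a separate computation. The risk free case requires a further, longer computation.

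For fixed $t$, the diagonal problem is a weighted projection onto a simplex, and it is classical that such problems are solved by ranking the variables and applying a cutoff. Held, Wolfe and Crowder (1974) give the rule for unit weights, and Perez et al. (2020) treat general weights. Elton, Gruber and Padberg (1976) use cutoff rules in portfolio selection, as do Kercheval and Sowunmi (2026). Zipkin (1980) unifies many ranking methods, and Patriksson (2008) surveys their history. The simplest proof of the rule that we know is that of Wang and Carreira-Perpiñán (2013). It starts from an optimal solution and the necessity of the Karush-Kuhn-Tucker (KKT) conditions, and checks the cutoff test in three cases. To reach the theorem of Best and Hlouskova by that route, one must still insert the weights, solve the test for $t$ and order the roots.

This paper contributes a proof in which a single identity both verifies the solution and orders the breakpoints. It needs no existence theorem, no necessity of the KKT conditions, no auxiliary problem and no comparison of fractions, and it relies on no cited result.

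The theorems are those of Best and Hlouskova, and the ingredients have precedents. Comparing each asset with a common cutoff is the classical idea just described. The identity (2.12) is a weighted form of the running-average update of the cutoff used by Condat (2016). One of its consequences, that a multiplier vanishes at the breakpoint where its bound becomes active, is computed in equation (2.26) of Best and Hlouskova. What we add is that this identity, read as a statement about signs in $t$, carries the whole proof.

Section 2 proves the main theorem. Section 3 obtains the results for $t\le 0$ and for upper bounds by symmetry, Section 4 adds a risk free asset, and Section 5 concludes. The theorems and assumptions keep the numbers they have in Best and Hlouskova (2000).

## 2 The frontier under lower bounds

Let $\Sigma=\operatorname{diag}\{\sigma_1,\dots,\sigma_n\}$, so that $\sigma_i$ is the variance of asset $i$, and let $e$ be the vector of lower bounds. We study

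$$\min\{-t\mu'x+\tfrac12x'\Sigma x \mid l'x=d,\ x\ge e\}.\tag{2.1}$$

A scalar $u$ and a vector $v$ are *multipliers* at $x$, for the budget constraint and the bounds respectively, if

$$l'x=d,\qquad t\mu-\Sigma x=ul-v,\qquad v'(x-e)=0,\qquad x\ge e,\qquad v\ge0.\tag{2.2}$$

The sufficiency of these conditions is standard. We include the proof, allowing one zero variance for use in Section 4.

**Lemma 2.1.** *Suppose that all $\sigma_i\ge0$, that at most one of them is zero, and that $d>l'e$. If $(x,u,v)$ satisfies (2.2), then $x$ is the unique optimal solution of (2.1) and $u,v$ are its only multipliers.*

*Proof:* Let $f$ be the objective function. For feasible $z$, (2.2) gives

$$f(z)-f(x)=v'(z-e)+\tfrac12(z-x)'\Sigma(z-x)\ge0.$$

Equality forces $z_i=x_i$ whenever $\sigma_i>0$, and then $z=x$ by the budget constraint. Since $d>l'e$, some $x_i>e_i$. Any multipliers have $v_i=0$ for this $i$, which determines $u$ and then $v$. □

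**Assumption 2.1.** (a) $\sigma_i>0$ for all $i$, (b) $\mu_1<\dots<\mu_n$.

For $k=1,\dots,n$, with empty sums equal to zero, put

$$\theta_{1k}=\Big(\sum_{i\ge k}\frac1{\sigma_i}\Big)^{-1},\qquad \theta_{2k}=\theta_{1k}\sum_{i\ge k}\frac{\mu_i}{\sigma_i},\qquad \theta_{3k}=d-\sum_{i<k}e_i.\tag{2.3}$$

As $\theta_{2k}$ is a weighted average of $\mu_k,\dots,\mu_n$, we have $\theta_{2k}>\mu_k$ for $k<n$.

**Assumption 2.2.** (a) $t\ge0$, (b) $e_n\sigma_n\le\dots\le e_1\sigma_1$, (c) $d>e_1\sigma_1/\theta_{11}$.

Parts (b) and (c) hold, for example, when $e=0$ and $d>0$. They imply

$$d>\sum_i e_1\sigma_1/\sigma_i\ge l'e.\tag{2.4}$$

The idea of the solution is as follows. The marginal utility of asset $i$ at its bound is

$$p_i=p_i(t)=t\mu_i-e_i\sigma_i,$$

and Assumptions 2.1(b) and 2.2(b) give

$$p_1\le\dots\le p_n\ \text{ for } t\ge0,\quad\text{with strict inequalities for } t>0.\tag{2.5}$$

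An asset is held above its bound when $p_i$ exceeds the budget multiplier. As $t$ grows, that multiplier overtakes $p_1,\dots,p_{n-1}$ in turn, and the corresponding assets drop to their bounds.

To state this precisely, define $t_0=0$, $t_n=\infty$ and

$$t_k=\frac{\theta_{3k}\theta_{1k}-e_k\sigma_k}{\theta_{2k}-\mu_k},\qquad k=1,\dots,n-1.\tag{2.6}$$

For $k=1,\dots,n$, define the scalar $u_k$ and the vectors $x^k,v^k$, all functions of $t$, by

$$u_k=t\theta_{2k}-\theta_{3k}\theta_{1k},\tag{2.7}$$

$$x^k_i=e_i,\qquad v^k_i=u_k-p_i,\qquad i<k,\tag{2.8}$$

$$x^k_i=\frac{t\mu_i-u_k}{\sigma_i}=e_i+\frac{p_i-u_k}{\sigma_i},\qquad v^k_i=0,\qquad i\ge k.\tag{2.9}$$

On substituting for $u_k$ and $p_i$, these become formulas (2.10)–(2.13) of Best and Hlouskova (2000). The parameter $t$ is always finite.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, the following hold for $k=1,\dots,n$ and all $t\in[t_{k-1},t_k]$:*

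(a) *$t_{k-1}<t_k$,*

(b) *$x^k(t)$ is the unique optimal solution of (2.1),*

(c) *$v^k(t)$ is the unique vector of multipliers for the bounds,*

(d) *$u_k(t)$ is the unique multiplier for the budget constraint.*

*If also $t<t_k$, the assets strictly above their bounds are exactly $k,\dots,n$.*

The proof depends on the fact that, for $k<n$, the three lines $u_k$, $u_{k+1}$ and $p_k$ meet at $t=t_k$. In the next lemma, the sign of a number is $-1$, $0$ or $1$.

**Lemma 2.2.** *Under Assumptions 2.1 and 2.2(b), (c), for $k=1,\dots,n$ and every real $t$, we have $l'x^k=d$ and*

$$u_k-p_k\ \text{ and, if } k<n,\ \ u_{k+1}-p_k\ \text{ have the sign of } t-t_k.\tag{2.10}$$

*Proof:* By (2.3) and (2.7), every real $y$ satisfies

$$\sum_{i<k}e_i+\sum_{i\ge k}\frac{t\mu_i-y}{\sigma_i}-d=\frac{u_k-y}{\theta_{1k}}.\tag{2.11}$$

Taking $y=u_k$ gives $l'x^k=d$.

Now take $y=p_k$. The term $i=k$ of the second sum is then $e_k$, and can be moved to the first sum. For $k<n$ this produces the left side of (2.11) with index $k+1$ and the same $y$. Hence

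$$\frac{u_{k+1}-p_k}{\theta_{1,k+1}}=\frac{u_k-p_k}{\theta_{1k}}.\tag{2.12}$$

By (2.6) and (2.7), $u_k-p_k=(\theta_{2k}-\mu_k)(t-t_k)$, and (2.10) follows. For $k=n$ the same move leaves $l'e-d$, which is negative by (2.4), so $u_n<p_n$ for every $t$. □

*Proof of Theorem 2.1:* At $t=0$, Assumption 2.2(c) says that $u_1<p_1$, so $0<t_1$ by (2.10). If $k<n$ and $t_k>0$, then at $t=t_k$ we have $u_{k+1}=p_k<p_{k+1}$ by (2.10) and (2.5), so $t_k<t_{k+1}$ by (2.10). This proves (a) by induction.

For $t\in[t_{k-1},t_k]$, (2.10) and (2.5) give

$$p_1\le\dots\le p_{k-1}\le u_k\le p_k\le\dots\le p_n,$$

where the terms to the left of $u_k$ are absent if $k=1$. By (2.8) and (2.9), this says that $v^k\ge0$ and $x^k\ge e$. The budget equation holds by Lemma 2.2, and the other two equations in (2.2) are built into (2.8) and (2.9). Lemma 2.1 gives (b), (c) and (d). Finally, $u_k<p_k$ when $t<t_k$, which gives the last assertion. □

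## 3 The frontier under upper bounds

Upper bounds reduce to problem (2.1) with $t\le0$, so we treat that case first. For $k=0,\dots,n-1$, put

$$\vartheta_{1,k+1}=\Big(\sum_{i\le n-k}\frac1{\sigma_i}\Big)^{-1},\qquad \vartheta_{2,k+1}=\vartheta_{1,k+1}\sum_{i\le n-k}\frac{\mu_i}{\sigma_i},\qquad \vartheta_{3,k+1}=d-\sum_{i>n-k}e_i.$$

**Assumption 3.1.** (a) $t\le0$, (b) $e_1\sigma_1\le\dots\le e_n\sigma_n$, (c) $d>e_n\sigma_n/\vartheta_{11}$.

Define $t_0=0$, $t_{-n}=-\infty$ and

$$t_{-(k+1)}=\frac{\vartheta_{3,k+1}\vartheta_{1,k+1}-e_{n-k}\sigma_{n-k}}{\vartheta_{2,k+1}-\mu_{n-k}},\qquad k=0,\dots,n-2.$$

For $k=0,\dots,n-1$, define $u_{-k}=t\vartheta_{2,k+1}-\vartheta_{3,k+1}\vartheta_{1,k+1}$ and

$$x^{-k}_i=(t\mu_i-u_{-k})/\sigma_i,\qquad v^{-k}_i=0,\qquad i\le n-k,$$

$$x^{-k}_i=e_i,\qquad v^{-k}_i=u_{-k}-p_i,\qquad i>n-k.$$

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, $t_{-(k+1)}<t_{-k}$ for $k=0,\dots,n-1$. For $t\in[t_{-(k+1)},t_{-k}]$, the unique optimal solution of (2.1) is $x^{-k}(t)$, and its unique multipliers are $u_{-k}(t)$ and $v^{-k}(t)$.*

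*Proof:* Replace $(t,\mu)$ by $(-t,-\mu)$ and list the assets in reverse order. This only permutes the coordinates in (2.1) and (2.2), and the new data satisfy Assumptions 2.1 and 2.2. The new asset $k+1$ is the old asset $n-k$, and the new constants (2.3) with index $k+1$ are $\vartheta_{1,k+1}$, $-\vartheta_{2,k+1}$ and $\vartheta_{3,k+1}$. Thus the new $t_{k+1}$ is $-t_{-(k+1)}$, and the new $u_{k+1}$, $x^{k+1}$, $v^{k+1}$ at $-t$ are $u_{-k}$, $x^{-k}$, $v^{-k}$ at $t$, with coordinates reversed. Apply Theorem 2.1. □

Now consider

$$\min\{-t\mu'x+\tfrac12x'\Sigma x \mid l'x=d,\ x\le e\},\tag{3.1}$$

whose multipliers are defined by $t\mu-\Sigma x=ul+v$, $v\ge0$ and $v'(e-x)=0$.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 2.2(a), (b) hold and that $d<e_n\sigma_n/\vartheta_{11}$. Let $\hat x,\hat u,\hat v$ be the solution and multipliers that Theorem 3.1 gives for the data $(-t,-d,-e)$. Then (3.1) has the optimal solution $-\hat x$, with multipliers $-\hat u$ and $\hat v$.*

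*Proof:* The data $(-t,-d,-e)$ satisfy Assumption 3.1. The substitution $x=-\hat x$ turns (3.1) into (2.1) with these data. Negating the equation $-t\mu-\Sigma\hat x=\hat ul-\hat v$ gives $t\mu-\Sigma x=-\hat ul+\hat v$, and $\hat v'(e-x)=\hat v'(\hat x+e)=0$. □

## 4 Lower bounds and a risk free asset

We add an asset $0$ with return $\mu_0$, lower bound $e_0$ and variance $\sigma_0=0$. Problem (2.1) for the assets $0,\dots,n$ is

$$\min\Big\{-t\sum_{i=0}^n\mu_ix_i+\tfrac12\sum_{i=1}^n\sigma_ix_i^2\ \Big|\ \sum_{i=0}^nx_i=d,\ \ x_i\ge e_i,\ i=0,\dots,n\Big\}.\tag{4.1}$$

**Assumption 4.1.** (a) $\mu_0<\mu_1<\dots<\mu_n$, (b) $e_n\sigma_n\le\dots\le e_1\sigma_1\le0$, (c) $d>e_0$.

The constants (2.3) still refer to the risky assets $1,\dots,n$. In this section we set $t_{-1}=0$ and redefine

$$t_0=\theta_{11}(d-e_0)/(\theta_{21}-\mu_0).$$

The first interval, which corresponds to the Capital Market Line, has $u_0=t\mu_0$, $v^0=0$ and

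$$x^0_0=d-t(\theta_{21}-\mu_0)/\theta_{11},\qquad x^0_i=t(\mu_i-\mu_0)/\sigma_i,\quad i=1,\dots,n.\tag{4.2}$$

For $k=1,\dots,n$, take $t_k$, $u_k$ and the risky components of $x^k,v^k$ from Section 2, with $d-e_0$ in place of $d$. Complete them by $x^k_0=e_0$ and $v^k_0=u_k-t\mu_0$.

**Theorem 4.1.** *Suppose that the risky assets satisfy Assumption 2.1(a) and that Assumption 4.1 holds. Then $t_{k-1}<t_k$ for $k=0,\dots,n$. For $t\in[t_{k-1},t_k]$, the unique optimal solution of (4.1) is $x^k(t)$, and its unique multipliers are $u_k(t)$ and $v^k(t)$.*

*Proof:* Since $d-e_0>0$ and $e_i\le0$ for $i\ge1$, Lemma 2.1 applies to (4.1), and Section 2 applies to the risky assets with budget $d-e_0$. By Assumption 4.1(a), (b), the chain (2.5) extends on the left to $p_0=t\mu_0$. Moreover, $\theta_{21}\ge\mu_1>\mu_0$ and

$$u_1-p_0=(\theta_{21}-\mu_0)(t-t_0).\tag{4.3}$$

We have $t_0>0$, and at $t=t_0$ we have $u_1=p_0<p_1$, so $t_0<t_1$ by (2.10). Theorem 2.1(a) orders the remaining breakpoints.

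Let $k\ge1$ and $t\in[t_{k-1},t_k]$. Theorem 2.1 supplies every condition in (2.2) except those for asset $0$, and of these only $v^k_0\ge0$ is not true by definition. It follows from $u_k\ge p_{k-1}\ge p_0$, where the first inequality comes from (4.3) if $k=1$ and from (2.10) if $k>1$.

For $0\le t\le t_0$, the holdings (4.2) sum to $d$ and satisfy $t\mu_i-\sigma_ix^0_i=u_0$ for $i=0,\dots,n$. Also $x^0_i\ge0\ge e_i$ for $i\ge1$, and $x^0_0\ge e_0$ because $t\le t_0$. Thus (2.2) holds on every interval, and Lemma 2.1 completes the proof. □

## 5 Conclusion

We have reproved the closed form solution of Best and Hlouskova for uncorrelated assets, under their ordering and budget assumptions. When the budget multiplier equals the marginal utility of asset $k$ at its bound, that asset contributes $e_k$ to the budget whether it is counted as free or as bound. This observation gives (2.12), and with it the order of the breakpoints and all the inequalities needed for optimality. Upper bounds follow by symmetry, and a risk free asset adds one term to the chain of marginal utilities. Like the original theorems, the results do not cover correlated assets or simultaneous upper and lower bounds.
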